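\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{An elementary approach to consistency and optimality\\ in multifidelity distribution estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cvMDL algorithm of Han, Kramer, Lee, Narayan, and Xu estimates the cumulative distribution function (CDF) of an expensive vector-valued model using control variates built from cheaper models. Their main theorem says that, almost surely as the budget grows, the algorithm finds the best model subset, takes an asymptotically optimal number of exploration samples, and returns a uniformly consistent estimator. We give a short proof of this theorem from the strong law of large numbers and Fatou's lemma. It needs no concentration inequality, Vapnik--Chervonenkis theory, Wasserstein convergence, or uniform integrability, and it analyzes the adaptive loop by inspecting a single iteration. The hypotheses are also weaker. The two optimality statements require no regularity of any CDF, and uniform consistency requires only that one CDF be continuous.
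\end{abstract}

\section{Introduction}

When a simulation is too expensive to repeat many times, cheaper surrogates can reduce the error of Monte Carlo estimates. The relation between the surrogates and the expensive model is usually unknown, however, and learning it consumes part of the budget. An adaptive method must decide both when to stop learning and which surrogates to use afterwards.

Xu, Keshavarzzadeh, Kirby, and Narayan \cite{XKKN} addressed this problem for means with an explore-then-commit algorithm, which Dixon et al.\ \cite{DGJNX} later refined. Xu and Narayan \cite{XN} treated scalar distributions under a linear model with independent noise. Han, Kramer, Lee, Narayan, and Xu \cite{HKLNX} removed that model assumption and allowed vector outputs by using indicator control variates, a device studied earlier in \cite{HN}. The main result on their algorithm, cvMDL, is \cite[Theorem 5.7]{HKLNX}.

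The only proof of that theorem known to us is the original one \cite[Appendices A.2--A.4]{HKLNX}, which has three stages. First, empirical CDFs of fitted values are controlled through Massart's inequality, the Borel--Cantelli lemma, a Vapnik--Chervonenkis (VC) bound, and a H\"older estimate in the regression coefficients. Second, the estimated loss is shown to converge, separately for two classes of weights, one of which calls for Wasserstein convergence and Vitali's theorem. Third, the exploration size is shown to diverge, the loop is followed by induction, and the output is compared with an estimator that uses the oracle allocation. We simplify all three stages.

The paper is organized as follows. After listing our contributions and fixing the setting, we recall indicator control variates and their loss in Section~\ref{sec:cv}. Section~\ref{sec:alg} describes cvMDL and states the theorem together with three lemmas. Appendix~\ref{app} contains the complete proofs.

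\subsection{Contributions}

The algorithm and the theorem are due to \cite{HKLNX}. Our contribution is the proof, which replaces each stage above by one observation.

\begin{itemize}
\item \emph{Perturb the sample.} Fitted values are close on average to the oracle fitted values, which are i.i.d. A pointwise inequality between indicators then compares the two empirical CDFs, so no uniformity over regression coefficients is needed. Such shift inequalities are standard, and are applied to population CDFs in \cite[Lemma 3.7]{XN} and \cite[Appendix A.2.1]{HKLNX}. Comparing fitted and true quantities sample by sample is familiar from Freedman's analysis of residuals \cite{F}.
\item \emph{Treat the two loss coefficients together.} Fatou's lemma bounds each one from below, and their sum is bounded above by an i.i.d.\ average with exactly the right mean. This is the mechanism behind Pratt's lemma \cite{P}. It covers every weight for which the loss is finite.
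\item \emph{Inspect one iteration.} We take the last sample size visited below a level slightly above the oracle size, and show that the algorithm stops there with the correct subset. Reducing a stopping rule to a deterministic statement about convergent sequences goes back at least to Chow and Robbins \cite{CR}. The proof in \cite{HKLNX} is also pathwise, and we share its use of the gap between the best subset and the others.
\end{itemize}

\subsection{Notation}

Inequalities between vectors and the maximum $\vee$ are componentwise, and $e=(1,\dots,1)^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm of a function, and $A^\dagger$ for the pseudoinverse of $A$. The CDF of a random vector $Z$ is $F_Z(x)=\PP(Z\le x)$. The empirical CDF (ECDF) of a list $z_1,\dots,z_t$ is $x\mapsto t^{-1}\sum_{\ell\le t}\one_{\{z_\ell\le x\}}$. Integrals are over $\R^d$ with respect to Lebesgue measure unless indicated otherwise.

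\subsection{Model assumptions}

The high-fidelity output $Y\in\R^d$ and the low-fidelity outputs $X_i\in\R^{d_i}$, $1\le i\le n$, have known sampling costs $c_0,c_1,\dots,c_n>0$. The budget is $B$, and errors are weighted by a measurable function $\omega:\R^d\to[0,\infty)$. Throughout, $S$ ranges over the nonempty subsets of $\{1,\dots,n\}$; admitting the empty set would not affect the proofs. Put
\[
c=\sum_{i=0}^n c_i,\qquad c_S=\sum_{i\in S}c_i,\qquad W_S=\bigl(1,(X_i^\top)_{i\in S}\bigr)^\top .
\]
As usual, runs with different budgets read initial segments of the same two i.i.d.\ sequences. The \emph{exploration} sequence consists of copies of $(Y,X_1,\dots,X_n)$ and supplies $Y_\ell$ and $W_{S,\ell}$. The \emph{exploitation} sequence consists of copies of $(X_1,\dots,X_n)$ and supplies $W'_{S,\ell}$.

\section{Background: indicator control variates}\label{sec:cv}

\subsection{Regression between two indicators}\label{sec:ind}

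Let $Y,H$ be random vectors in $\R^d$. Fix $x$ and put $p=F_Y(x)$, $q=F_H(x)$, and $r=F_{Y\vee H}(x)=\PP(Y\le x,\,H\le x)$. In the least-squares regression of $\one_{\{Y\le x\}}$ on $1$ and $\one_{\{H\le x\}}$, the slope, the explained variance, and the residual variance are
\begin{equation}\label{eq:K}
\alpha=\frac{r-pq}{q(1-q)},\qquad K_2=\alpha^2q(1-q),\qquad K_1=p(1-p)-K_2,
\end{equation}
with $\alpha=0$ if $q\in\{0,1\}$. For $0<q<1$, the slope $\alpha=\frac rq-\frac{p-r}{1-q}$ is a difference of two conditional probabilities. Hence
\begin{equation}\label{eq:facts}
|\alpha|\le1,\qquad K_1,K_2\ge0,\qquad K_1+K_2=p(1-p).
\end{equation}
Moreover, \emph{$K_1$ and $K_2$ are continuous on the set of attainable triples $(p,q,r)$}. This is clear where $0<q<1$, and at $q\in\{0,1\}$ it follows from $0\le K_2\le q(1-q)$. These facts hold for every joint law of $(Y,H)$, including empirical ones.

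\subsection{The oracle trade-off}\label{sec:oracle}

The least-squares approximation of $Y$ from the subset $S$ is
\[
H_S=\beta_S^\top W_S,\qquad \beta_S=\E[W_SW_S^\top]^{-1}\,\E[W_SY^\top].
\]
Let $K_{1,S}(x)$ and $K_{2,S}(x)$ be given by \eqref{eq:K} for the pair $(Y,H_S)$, and set
\begin{equation}\label{eq:k}
k_1(S)=\int\omega K_{1,S},\qquad k_2(S)=c_S\int\omega K_{2,S}.
\end{equation}
The loss assigned in \cite{HKLNX} to taking $m$ exploration samples and then exploiting $S$ is $k_1(S)/m+k_2(S)/(B-cm)$. To remove the budget, write this as $\lambda_S(m/B)/B$, where
\begin{equation}\label{eq:lambda}
\lambda_S(u)=\frac{k_1(S)}{u}+\frac{k_2(S)}{1-cu},\qquad 0<u<1/c .
\end{equation}
Define also
\begin{equation}\label{eq:gamma}
\gamma_S=\Bigl(\sqrt{ck_1(S)}+\sqrt{k_2(S)}\Bigr)^2,\qquad
u_S=\frac1{c+\sqrt{ck_2(S)/k_1(S)}} .
\end{equation}
The Cauchy--Schwarz inequality gives $\lambda_S\ge\gamma_S$, with equality at $u_S$ when both coefficients are positive.

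As in \cite[Section 3.3]{HKLNX}, the oracle policy is taken to be well defined: $\gamma_S$ has a unique minimizer $S^*$, and the loss of $S^*$ has a unique minimizer $m^*$ in $(0,B/c)$. The second condition says exactly that $k_1(S^*),k_2(S^*)>0$. Thus
\[
m^*=u^*B,\qquad u^*:=u_{S^*}\in(0,1/c).
\]
The coefficients of the other subsets may vanish.

\section{The algorithm and its guarantees}\label{sec:alg}

\subsection{Estimating the oracle quantities}\label{sec:est}

After $t$ exploration samples, the least-squares estimate of $\beta_S$ is
\begin{equation}\label{eq:betahat}
\wh\beta_{S,t}=\Bigl(\frac1t\sum_{\ell\le t}W_{S,\ell}W_{S,\ell}^\top\Bigr)^{\dagger}\Bigl(\frac1t\sum_{\ell\le t}W_{S,\ell}Y_\ell^\top\Bigr).
\end{equation}
Let $\wh p_t$, $\wh q_{S,t}$, and $\wh r_{S,t}$ be the respective ECDFs of
\[
Y_\ell,\qquad \wh\beta_{S,t}^\top W_{S,\ell},\qquad Y_\ell\vee\wh\beta_{S,t}^\top W_{S,\ell}\qquad(\ell\le t).
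\]
Substituting them for $p,q,r$ in \eqref{eq:K} defines $\wh\alpha_{S,t}$ and $\wh K_{i,S,t}$. Formulas \eqref{eq:k}--\eqref{eq:gamma} then define $\wh k_i(S;t)$, $\wh\lambda_{S,t}$, $\wh\gamma_{S,t}$, and $\wh u_{S,t}$. Up to the scaling by $B$, these are the estimators of \cite[Section 5.1]{HKLNX}, where $\wh K_1$ is written as a mean squared residual. None of them depends on $B$.

If an estimated coefficient vanishes, these formulas can involve division by zero. We omit the second term of $\wh\lambda_{S,t}$ when $\wh k_2(S;t)=0$, and put $\wh u_{S,t}=1/(2c)$ when $\wh k_1(S;t)=0$; any value in $(0,1/c)$ would do. This changes no run on which the formulas of \cite{HKLNX} are defined (see Remark~\ref{rem:deg}).

\subsection{Exploration and exploitation}\label{sec:loop}

The cvMDL algorithm \cite[Algorithm 5.2]{HKLNX} starts at $t=t_0:=2+\sum_{i=1}^nd_i$ and proceeds as follows.
\begin{enumerate}
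\item Select a subset $S$ that minimizes the \emph{score} $\wh\lambda_{S,t}\bigl((t/B)\vee\wh u_{S,t}\bigr)$. Put $z=B\wh u_{S,t}$.
\item If $t\ge z$, stop exploring and set $m(B)=t$ and $S(B)=S$.
\item Otherwise, return to step 1 with the sample size $t^+$, where $t^+=2t$ if $t<z/2$, and $t^+=\lceil(t+z)/2\rceil$ if $t\ge z/2$.
\end{enumerate}
The only property of step 3 that we use is
\begin{equation}\label{eq:step}
t<t^+\le\min\{2t,\ z+1\}.
\end{equation}
With $m=m(B)$ and $S=S(B)$, the remaining budget buys $N=\lfloor(B-cm)/c_S\rfloor$ exploitation samples. Let $\wh q\,'_B$ be the ECDF of $\wh\beta_{S,m}^\top W'_{S,\ell}$, $\ell\le N$. The output is
\begin{equation}\label{eq:out}
\widetilde F_B=\wh p_m-\wh\alpha_{S,m}\,\bigl(\wh q_{S,m}-\wh q\,'_B\bigr).
\end{equation}

\begin{remark}\label{rem:deg}
The conventions on vanishing coefficients are needed for the objects above to be defined, even for smooth models. Take $n=d=1$, let $X_1$ be uniform on $[0,1]$, and let $Y$ be $X_1$ plus independent standard normal noise. If $\omega=\one_{[2,3]}$, then $k_2=0$ and the oracle has no budget left for exploitation; the setting of Section~\ref{sec:oracle} excludes this. If $\omega=\one_{[0,1]}$, then $\wh k_1=\wh k_2=0$ at $t_0=3$ whenever $Y_1,Y_2,Y_3>1$, an event of positive probability. In \cite{HKLNX} the estimated coefficients are treated as positive.
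\end{remark}

\subsection{Consistency and optimality}

\begin{assumption}\label{a:mom}
The outputs $Y,X_1,\dots,X_n$ have finite second moments, and $\E[W_SW_S^\top]$ is invertible for $S=\{1,\dots,n\}$, hence for every $S$.
\end{assumption}

\begin{assumption}\label{a:w}
The loss is finite, that is, $\int\omega F_Y(1-F_Y)<\infty$.
\end{assumption}

\begin{theorem}[Asymptotic optimality and uniform consistency of cvMDL]\label{main}
Let $S^*$ and $m^*$ be the oracle choices of Section~\ref{sec:oracle}. Under Assumptions \ref{a:mom} and \ref{a:w}, almost surely,
\begin{equation}\label{eq:opt}
\lim_{B\to\infty}\frac{m(B)}{m^*}=1,\qquad S(B)=S^*\ \text{ for all sufficiently large }B.
\end{equation}
If in addition $F_{H_{S^*}}$ is continuous, then almost surely
\begin{equation}\label{eq:unif}
\lim_{B\to\infty}\|\widetilde F_B-F_Y\|_\infty=0 .
\end{equation}
\end{theorem}

This contains \cite[Theorem 5.7]{HKLNX}, which has the same conclusions under Assumptions 5.3--5.6 of that paper. The first two of those make up our Assumption~\ref{a:mom}. The third requires that $\omega$ be integrable, or that $\omega$ be bounded and $d=1$. Either condition gives Assumption~\ref{a:w}, the latter because
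\[
\int_\R F_Y(1-F_Y)\le\int_{-\infty}^0F_Y+\int_0^\infty(1-F_Y)=\E|Y|.
\]
The fourth requires the CDFs of $A^\top W_S$ and $Y\vee A^\top W_S$ to be uniformly Lipschitz over all $S$ and all $A$ near $\beta_S$. In particular, it makes $F_{H_{S^*}}$ continuous.

\subsection{Three lemmas behind Theorem \ref{main}}

The first lemma is deterministic, so it applies however the perturbed points depend on the data.

\begin{lemma}[Stability of ECDFs]\label{lem:ecdf}
For each $j\ge1$, let $F_j$ and $G_j$ be the ECDFs of two lists $z_1,\dots,z_t$ and $z'_1,\dots,z'_t$ in $\R^d$, whose entries and common length may depend on $j$. Suppose that $F_j$ converges uniformly to a CDF $F$ and that $\Delta_j:=t^{-1}\sum_{\ell\le t}\|z_\ell-z'_\ell\|\to0$. Then $G_j\to F$ Lebesgue-almost everywhere. If $F$ is continuous, the convergence is uniform.
\end{lemma}

The other two lemmas show that the estimated coefficients converge, and that this alone determines the outcome of the loop.

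\begin{lemma}[Consistency of the loss coefficients]\label{lem:k}
Under Assumptions \ref{a:mom} and \ref{a:w}, almost surely, all $\wh k_i(S;t)$ are finite and $\wh k_i(S;t)\to k_i(S)$ as $t\to\infty$, for $i=1,2$ and every $S$.
\end{lemma}

\begin{lemma}[Optimality of the stopping rule]\label{lem:stop}
Statement \eqref{eq:opt} holds for every realization that satisfies the conclusion of Lemma~\ref{lem:k}.
\end{lemma}

\begin{remark}
The continuity hypothesis can also be dropped, at the price of a deeper tool. For i.i.d.\ random vectors with any law, the empirical measures converge almost surely, uniformly over intersections of at most $d$ half-spaces \cite{VC}; this is the fact used in \cite[Appendix A.2.2]{HKLNX}. Once $S(B)=S^*$ and $m,N\to\infty$, it shows that $\wh q_{S^*,m}$ and $\wh q\,'_B$ are both uniformly within $o(1)$ of $F_{A^\top W_{S^*}}$ evaluated at $A=\wh\beta_{S^*,m}$. The correction term in \eqref{eq:out} therefore still vanishes uniformly. We do not use this remark below.
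\end{remark}

\section{Conclusions}

The large-budget guarantees for cvMDL follow from the strong law of large numbers, Fatou's lemma, and two deterministic arguments. The proof uses only $|\wh\alpha|\le1$ about the coefficient in \eqref{eq:out}, and only \eqref{eq:step} about the sampling schedule. It therefore applies to any uniformly bounded coefficient and any schedule satisfying \eqref{eq:step}, including $t^+=t+1$.

\appendix
\section{Proofs of the main results}\label{app}

Besides the strong law, we use its classical consequence, the Glivenko--Cantelli theorem: \emph{the ECDFs of an i.i.d.\ sequence in $\R^d$ converge uniformly to its CDF almost surely.} To recall why, cut each coordinate axis at the marginal quantiles of orders $\eps,2\eps,\dots$, and form products of the resulting open and closed lower half-lines, allowing $\emptyset$ and $\R$. Every set $\{z:z\le x\}$ lies between two such products whose probabilities differ by at most $d\eps$, and the strong law applies to these finitely many products.

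\subsection{Proof of Lemma \ref{lem:ecdf}}

For $\eps>0$ and $x,z,z'\in\R^d$,
\[
\one_{\{z\le x-\eps e\}}-\frac{\|z-z'\|}{\eps}\ \le\ \one_{\{z'\le x\}}\ \le\ \one_{\{z\le x+\eps e\}}+\frac{\|z-z'\|}{\eps}.
\]
Indeed, the three indicators are already ordered if $\|z-z'\|\le\eps$, and otherwise the fraction exceeds $1$. Averaging over the lists and using the monotonicity of $F$ gives
\[
|G_j(x)-F(x)|\le\|F_j-F\|_\infty+\frac{\Delta_j}{\eps}+\bigl[F(x+\eps e)-F(x-\eps e)\bigr].
\]
The first two terms vanish as $j\to\infty$. If $Z$ has CDF $F$, the bracket is at most $\sum_{i\le d}\PP(|Z^{(i)}-x^{(i)}|\le\eps)$. This tends to zero with $\eps$ unless some $x^{(i)}$ is an atom of $Z^{(i)}$, which happens only on countably many hyperplanes. A continuous CDF is uniformly continuous, so for continuous $F$ the bracket tends to zero uniformly in $x$. \qed

\subsection{Proof of Lemma \ref{lem:k}}

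Fix $S$ and drop it from the subscripts. All limits below hold almost surely as $t\to\infty$. The strong law applied to \eqref{eq:betahat} and to $\|W\|$, together with Assumption~\ref{a:mom}, gives
\begin{equation}\label{eq:disp}
\wh\beta_t\to\beta,\qquad
\frac1t\sum_{\ell\le t}\|\wh\beta_t^\top W_\ell-\beta^\top W_\ell\|\le\|\wh\beta_t-\beta\|\cdot\frac1t\sum_{\ell\le t}\|W_\ell\|\to0 .
\end{equation}
Taking the maximum with $Y_\ell$ does not increase these distances. Apply the Glivenko--Cantelli theorem to the i.i.d.\ sequences $Y_\ell$, $\beta^\top W_\ell$, and $Y_\ell\vee\beta^\top W_\ell$, and then Lemma~\ref{lem:ecdf} to the last two. We obtain $(\wh p_t,\wh q_t,\wh r_t)\to(F_Y,F_H,F_{Y\vee H})$ almost everywhere. By the continuity noted in Section~\ref{sec:ind}, $\wh K_{i,t}\to K_i$ almost everywhere, so Fatou's lemma yields
\begin{equation}\label{eq:fatou}
\liminf_{t\to\infty}\int\omega\wh K_{i,t}\ge\int\omega K_i,\qquad i=1,2 .
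\end{equation}

For the upper bound, note that a sample variance is at most the mean squared deviation from any constant. By \eqref{eq:facts},
\[
\wh K_{1,t}(x)+\wh K_{2,t}(x)=\wh p_t(x)\bigl(1-\wh p_t(x)\bigr)\le\frac1t\sum_{\ell\le t}\bigl(\one_{\{Y_\ell\le x\}}-F_Y(x)\bigr)^2 .
\]
Put $g(y)=\int\omega(x)(\one_{\{y\le x\}}-F_Y(x))^2\,dx$. Tonelli's theorem gives $\E g(Y)=\int\omega F_Y(1-F_Y)$, which is finite by Assumption~\ref{a:w}. The strong law now gives
\begin{equation}\label{eq:sum}
\int\omega\wh K_{1,t}+\int\omega\wh K_{2,t}\le\frac1t\sum_{\ell\le t}g(Y_\ell)\longrightarrow\int\omega K_1+\int\omega K_2<\infty .
\end{equation}
In particular, all the integrals are finite. Subtracting \eqref{eq:fatou} for one index from \eqref{eq:sum} gives $\limsup_t\int\omega\wh K_{i,t}\le\int\omega K_i$ for the other. Hence both integrals converge to their oracle values. \qed

\subsection{Proof of Lemma \ref{lem:stop}}

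Choose $\theta>\gamma_{S^*}$ with $\theta<\gamma_S$ for all $S\ne S^*$. Since $\lambda_{S^*}(u^*)=\gamma_{S^*}$, every sufficiently small $\delta>0$ satisfies
\[
I:=[u^*-2\delta,\,u^*+2\delta]\subset(0,1/c),\qquad \max_I\lambda_{S^*}<\theta .
\]
Fix such a $\delta$. Because the coefficients converge, there is an integer $T\ge t_0$, independent of $B$, such that for all $t\ge T$,
\begin{equation}\label{eq:T}
|\wh u_{S^*,t}-u^*|\le\delta,\qquad \max_I\wh\lambda_{S^*,t}<\theta,\qquad \wh\gamma_{S,t}>\theta\quad(S\ne S^*).
\end{equation}
Let $\eta>0$ be the least of the finitely many numbers $\wh u_{S,t}$ with $t_0\le t\le T$. Take any
\[
B\ge\max\{T/\eta,\ 2T/u^*,\ 1/\delta\},
\]
and put $M=(u^*+2\delta)B$, so that $2T\le M<B/c$. The sample sizes visited by the algorithm increase strictly from $t_0\le M$. \emph{Let $t$ be the last visited size that is at most $M$.}

If $t<T$, then $t<B\eta\le B\wh u_{S,t}$ for every $S$. The algorithm would continue to $t^+\le2t<M$, contradicting the choice of $t$. So $t\ge T$ and \eqref{eq:T} applies.

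Now $(t/B)\vee\wh u_{S^*,t}\in I$, so the score of $S^*$ is below $\theta$. Every other subset has score at least $\wh\gamma_{S,t}>\theta$, so $S^*$ is selected. If the algorithm continued, \eqref{eq:step} would give $t^+\le(u^*+\delta)B+1\le M$, again a contradiction. It therefore stops at $t$, with $S(B)=S^*$ and
\[
u^*-\delta\le\wh u_{S^*,t}\le\frac{m(B)}B\le u^*+2\delta .
\]
Since $\delta$ can be arbitrarily small and $m^*=u^*B$, this proves \eqref{eq:opt}. \qed

\subsection{Proof of Theorem \ref{main}}

Lemmas \ref{lem:k} and \ref{lem:stop} give \eqref{eq:opt}. For \eqref{eq:unif}, drop $S^*$ from the subscripts. Fix a realization on which \eqref{eq:opt} and \eqref{eq:disp} hold, $\wh p_t\to F_Y$ uniformly, and, along both sample sequences, the ECDFs of $H=\beta^\top W$ converge uniformly to $F_H$ and the averages of $\|W\|$ converge. Almost every realization qualifies.

Let $B\to\infty$ along any sequence. Since $m/B\to u^*\in(0,1/c)$, both $m$ and $N$ tend to infinity. As in \eqref{eq:disp},
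\[
\frac1N\sum_{\ell\le N}\|\wh\beta_m^\top W'_\ell-\beta^\top W'_\ell\|\le\|\wh\beta_m-\beta\|\cdot\frac1N\sum_{\ell\le N}\|W'_\ell\|\to0 .
\]
Since $F_H$ is continuous, Lemma~\ref{lem:ecdf} shows that both $\wh q_m$ and $\wh q\,'_B$ converge uniformly to $F_H$. Finally, \eqref{eq:out} and $|\wh\alpha_m|\le1$ give
\[
\|\widetilde F_B-F_Y\|_\infty\le\|\wh p_m-F_Y\|_\infty+\|\wh q_m-\wh q\,'_B\|_\infty\to0 ,
\]
which is \eqref{eq:unif}. \qed

\begin{thebibliography}{9}

\bibitem{CR} Y.~S. Chow and H.~Robbins, \emph{On the asymptotic theory of fixed-width sequential confidence intervals for the mean}, Ann. Math. Statist., 36 (1965), pp.~457--462.

\bibitem{DGJNX} T.~Dixon, A.~Gorodetsky, J.~Jakeman, A.~Narayan, and Y.~Xu, \emph{Optimally balancing exploration and exploitation to automate multi-fidelity statistical estimation}, arXiv:2505.09828, 2025.

\bibitem{F} D.~A. Freedman, \emph{Bootstrapping regression models}, Ann. Statist., 9 (1981), pp.~1218--1228.

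\bibitem{HKLNX} R.~Han, B.~Kramer, D.~Lee, A.~Narayan, and Y.~Xu, \emph{An approximate control variates approach to multifidelity distribution estimation}, arXiv:2303.06422, 2023.

\bibitem{HN} T.~C. Hesterberg and B.~L. Nelson, \emph{Control variates for probability and quantile estimation}, Management Sci., 44 (1998), pp.~1295--1312.

\bibitem{P} J.~W. Pratt, \emph{On interchanging limits and integrals}, Ann. Math. Statist., 31 (1960), pp.~74--77.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl., 16 (1971), pp.~264--280.

\bibitem{XKKN} Y.~Xu, V.~Keshavarzzadeh, R.~M. Kirby, and A.~Narayan, \emph{A bandit-learning approach to multifidelity approximation}, SIAM J. Sci. Comput., 44 (2022), pp.~A150--A175.

\bibitem{XN} Y.~Xu and A.~Narayan, \emph{Budget-limited distribution learning in multifidelity problems}, arXiv:2105.04599, 2021.

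\end{thebibliography}

\end{document}
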